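# A line search framework with restarting for arbitrarily noisy function values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Line searches use function values to adapt to an unknown Lipschitz constant $L$. When these values carry errors of size $\epsilon_f$, existing guarantees stop at gradient norms of order $\sqrt{L\epsilon_f}$. We propose a restarted line search framework, valid for arbitrary directions, that has no such limitation. It validates a step by estimating the gradient at one random point of that step. For any $\epsilon_f$, and without knowing $L$, it reaches gradient norms $\epsilon$ of the order of the gradient noise with the optimal complexity $O(L\Delta\epsilon^{-2})$, where $\Delta$ bounds the initial optimality gap. For bounded gradient noise and a Lipschitz Hessian, the same method attains the optimal order $\epsilon^{-7/4}$. We also show that deterministic methods must lose a factor of order $\log(\epsilon_f/\Delta)$ when $\epsilon_f\gg\Delta$. A deterministic variant matches this bound and reaches every accuracy above the gradient noise level.

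## 1 Introduction

Line searches let an optimization method choose its step sizes without knowing the smoothness of the objective. They also make it safe to use nonlinear conjugate gradient or quasi-Newton directions. Both benefits rest on comparing function values. Near an $\epsilon$-stationary point, a gradient step may decrease the objective by only $\epsilon^2/L$, so even small errors can make the comparison useless.

The usual remedy is to relax each decrease test by a multiple of the function noise $\epsilon_f$. Line search and trust-region methods of this kind reach a neighborhood of stationarity that grows like $\sqrt{\epsilon_f}$ [2, 11, 16]; see the survey [3]. Berahas, O'Neill and Royer [1] extended this approach to arbitrary directions by means of a restart condition with parameters $p,\sigma_{\rm d},\kappa_{\rm d}$. For gradient noise $\epsilon_g$, their Theorem 3.1 gives a bound of $O(\epsilon_g^{-2}+\epsilon_g^{-(1+p)})$ iterations. Its hypotheses imply
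$$\epsilon_f\le \frac{\epsilon^2}{32L}\qquad\text{and}\qquad \epsilon\ge \max\Big\{8,\frac{2\kappa_{\rm d}}{\sigma_{\rm d}}\Big\}\,\epsilon_g. \tag{1.1}$$

Function values can be ignored when $L$ is known. AdaGrad-type methods ignore them without knowing $L$ [9, 17], but their untuned bounds lose the optimal dependence $L\Delta$ established in [4]. Under a Lipschitz Hessian, the order $\epsilon^{-7/4}$ is attainable [12] and optimal [19, 21]. The parameter-free accelerated methods of [13, 14, 18] use exact gradients and exact function values.

In this work, we remove the first condition in (1.1) and determine what its removal costs.

- A randomized framework needs no condition on $\epsilon_f$ and no knowledge of $L$. It has optimal complexity and accelerates automatically when the Hessian is Hölder continuous (Theorem 3.1). To our knowledge, it is the first method to attain these optimal bounds with neither function values nor smoothness constants, even for exact gradients.
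- A deterministic variant replaces the second condition in (1.1) by $\epsilon>\epsilon_g$ and allows any $\epsilon_f\le\Delta$ at a constant cost (Theorem 3.2). Its dependence on the gradient noise is optimal (Theorem 4.2).
- For $\epsilon_f\le 2^J\Delta$, the price of not knowing $L$ is exactly of order $J$ for deterministic methods (Corollary 3.2 and Theorem 4.1). Randomization is therefore necessary for the first result.

Several ingredients are borrowed. Hager and Zhang [10] replace function differences by the trapezoidal rule in a line search. Sampling a gradient at a random point of a step is used in nonsmooth optimization [8, 20]. Our restart is an undamped heavy-ball run, whose analysis through trapezoidal and Jensen-type inequalities follows Marumo and Takeda [14]. The deterministic variant is a form of the watchdog technique [6]. Theorem 4.1 is a multiscale version of a construction of Chewi, Bubeck and Salim [7], and a price of adaptivity was studied for stochastic convex problems in [5].

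Section 2 presents the algorithms and Section 3 bounds their complexity. Section 4 contains the lower bounds, and Section 5 concludes.

## 2 Problem and algorithm

We consider the minimization of a continuously differentiable, possibly nonconvex function $\phi:\mathbb R^n\to\mathbb R$. Only estimates $f$ of $\phi$ and $g$ of $\nabla\phi$ are available. Their errors are governed by a function noise level $\epsilon_f$, an absolute gradient noise level $\epsilon_g$ and a relative gradient noise level $\sigma$, all defined in Section 3. We seek a point such that
$$\|\nabla\phi(x)\|\le\epsilon. \tag{2.1}$$

### 2.1 Algorithmic framework

For a point $x$ and a step $p$, define
$$\xi(x,p)=\frac{\epsilon}{400}+2\sigma\max\{\|g(x)\|,\|g(x+p)\|\},$$
$$M(x,p)=\tfrac12\big(g(x)+g(x+p)\big)^{\rm T}p+6\,\xi(x,p)\|p\|.$$
The quantity $M(x,p)$ is meant to bound $\phi(x+p)-\phi(x)$ from above. It may fail to do so on long steps, so we maintain a radius $r$ and check steps as follows.

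**Segment test** for $(x,p)$ with $\|p\|\le r$. Draw $s$ uniformly in $[0,1]$, independently of the past. The test passes if
$$\|g(x+sp)-(1-s)g(x)-s\,g(x+p)\|\le 3\,\xi(x,p). \tag{2.2}$$
Otherwise it fails, and $r$ is halved.

**Algorithm 1: Line search framework with segment tests**

*Inputs:* $x_0$, $\epsilon>0$, $\sigma\in[0,1/400]$, $\epsilon_f\in[0,\infty]$, $\ell_0>0$, $r_0>0$, an integer $q\ge1$.

Set $\ell=\ell_0$, $r=r_0$ and $\kappa=\infty$. Whenever an estimate with $\|g(x)\|\le3\epsilon/4$ is computed, here or in Algorithm 2, stop and return $x$. For $k=0,1,\dots$:

1. Compute $g(x_k)$, choose a direction $d_k$, and try at most $q$ steps $p=\alpha d_k$. Set $x_{k+1}=x_k+p$ for the first step that satisfies
$$f(x_k+p)\le f(x_k)-2\epsilon_f-\kappa \tag{2.3}$$
or
$$\|p\|\le r,\quad M(x_k,p)\le-\kappa,\quad\text{and the segment test passes.} \tag{2.4}$$
2. If no step is accepted, restart: obtain $x_{k+1}$ and a new $\kappa$ from Algorithm 2.

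When $\epsilon_f=\infty$, condition (2.3) is void and $f$ is never evaluated. The threshold $\kappa$ is the decrease per step credited to the last restart. Thus the chosen directions are kept for as long as they match that decrease.

**Algorithm 2: Restart from $x_k$**

Set $y_0=x_k$, $v_0=0$ and $\lambda=\max\{\ell,\|g(y_0)\|/r\}$. For $j=1,2,\dots$:

1. Set $v_j=v_{j-1}-g(y_{j-1})/\lambda$.
2. If $\lambda\|v_j\|<j\epsilon/2$, compute $g$ at $\frac1j\sum_{i<j}y_i$ and *exit*. If $\|v_j\|>r$ or $400\sigma j>1$, *exit*.
3. Set $y_j=y_{j-1}+v_j$. If the segment test for $(y_{j-1},v_j)$ fails, *abort*.
4. If $\|g(y_j)-g(y_{j-1})\|>\lambda\max_{i\le j}\|v_i\|$, double $\ell$ and *abort*.

On leaving the loop, let $T=j-1$ be the number of completed steps and $V=\max_{0\le i\le T}\|v_i\|$. Return a point $y_i$, $0\le i\le T$, that minimizes $\sum_{t=1}^iM(y_{t-1},v_t)$. Set $\kappa=\epsilon V/16$ after an exit and $\kappa=\infty$ after an abort.

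### 2.2 A deterministic variant

The second method uses function values in place of random sampling. It grants the noise allowance once for each value of $\ell$, whereas [1] grants it at every iteration. For $\epsilon>\epsilon_g$ and $\sigma<1$, let
$$\gamma=\sqrt{\epsilon^2-\max\{\epsilon_g,\sigma\epsilon\}^2}. \tag{2.5}$$

**Algorithm 3: Line search framework with a cumulative decrease condition**

*Inputs:* $x_0$, $\gamma$, $\epsilon_f<\infty$, $\ell_0>0$, an integer $q\ge1$.

Set $\ell=\ell_0$ and $F=f(x_0)+4\epsilon_f$. For $k=0,1,\dots$:

1. Decrease $F$ by $\gamma^2/(2\ell)$. Compute $g_k=g(x_k)$ and choose a direction $d_k$.
2. Try at most $q$ points $x_k+\alpha d_k$. Take as $x_{k+1}$ the first whose estimate is at most $F-2\epsilon_f$.
3. If there is none, restart with $x_{k+1}=x_k-(\gamma/\ell)\,g_k/\|g_k\|$.
4. If $f(x_{k+1})>F$, double $\ell$, replace $x_{k+1}$ by a point of $\{x_0,\dots,x_k\}$ with smallest estimate, and set $F=f(x_{k+1})+4\epsilon_f$.

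### 2.3 Algorithmic instances

In both frameworks, directions and trial step sizes may depend arbitrarily on the past. This covers nonlinear conjugate gradient and limited-memory BFGS directions [15] with backtracking. No angle or norm condition is imposed on $d_k$, and additional acceptance conditions do not affect the analysis. With $\sigma=1/400$, Algorithm 2 attempts a single gradient step, as in a classical restart.

## 3 Complexity analysis

Section 3.1 states the assumptions and quantifies the progress of steps and restarts. Section 3.2 derives the complexity bounds. Constants in $O(\cdot)$ are absolute.

### 3.1 Assumptions and decrease guarantees

**Assumption 3.1.** The gradient $\nabla\phi$ is $L$-Lipschitz continuous, with $L>0$.

**Assumption 3.2.** There is $\Delta>0$ such that $\phi(x_0)-\inf\phi\le\Delta$.

**Assumption 3.3.** For all $x$, $|f(x)-\phi(x)|\le\epsilon_f$.

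**Assumption 3.4.** The map $g$ is measurable and satisfies, wherever it is evaluated,
$$\|g(x)-\nabla\phi(x)\|\le\max\{\epsilon_g,\sigma\|\nabla\phi(x)\|\}. \tag{3.1}$$

The next assumption is optional and is used only to obtain acceleration.

**Assumption 3.5.** The function $\phi$ is twice differentiable, and $\|\nabla^2\phi(x)-\nabla^2\phi(y)\|\le H\|x-y\|^\nu$ for all $x,y$, with $H>0$ and $\nu\in(0,1]$.

Throughout this subsection, Assumptions 3.1–3.4 hold with $\epsilon\ge400\epsilon_g$ and $\sigma\le1/400$. Then (3.1) gives
$$\|g(x)-\nabla\phi(x)\|\le\max\Big\{\frac{\epsilon}{400},\frac{\sigma}{1-\sigma}\|g(x)\|\Big\}. \tag{3.2}$$
In particular, any point returned by Algorithm 1 satisfies (2.1).

Let $\bar L=\max\{\ell_0,4L\}$. Under Assumption 3.5, set
$$\chi=\min\Big\{1,\big(H\epsilon^\nu/\bar L^{1+\nu}\big)^{\frac1{2+2\nu}}\Big\},$$
and otherwise set $\chi=1$. Define
$$R=\frac{\epsilon}{400\bar L\chi^2},\qquad m=\log_2\frac{2\bar L}{\ell_0}+\log_2\Big(2+\frac{\bar Lr_0}{\epsilon}\Big).$$
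If $\bar y=\sum_i a_iy_i$ is a convex combination with $\|y_i-\bar y\|\le R$ for all $i$, then
$$\Big\|\nabla\phi(\bar y)-\sum_ia_i\nabla\phi(y_i)\Big\|\le\frac{\epsilon}{400}. \tag{3.3}$$
Indeed, for $\chi=1$ the left-hand side is at most $LR\le\epsilon/400$. For $\chi<1$, expand each gradient around $\bar y$. The linear terms cancel, and the remainder is at most $HR^{1+\nu}=\epsilon/400^{1+\nu}$.

Our first lemma bounds the error in $M$ by the probability of detecting it.

**Lemma 3.1.** Let $\|p\|\le r$, and let $b$ be the probability that the segment test for $(x,p)$ fails. Then
$$\phi(x+p)-\phi(x)\le M(x,p)+\tfrac12Lr^2b. \tag{3.4}$$
If $\|p\|\le R$, the test passes for every $s$.

**Proof.** Write $\xi=\xi(x,p)$ and $G=\max\{\|g(x)\|,\|g(x+p)\|\}$, so that $\sigma G\le\xi/2$. By (3.2), the gradient error is at most $\xi$ at every point $z$ with $\|g(z)\|\le G+3\xi$. This includes $x$ and $x+p$. Let
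$$w(s)=\nabla\phi(x+sp)-(1-s)\nabla\phi(x)-s\nabla\phi(x+p).$$
If (2.2) holds, then $\|g(x+sp)\|\le G+3\xi$, and hence $\|w(s)\|\le5\xi$. The set $B=\{s:\|w(s)\|>5\xi\}$ therefore has measure at most $b$.

The map $w$ is $2L\|p\|$-Lipschitz and $w(0)=w(1)=0$, so $B$ is a union of disjoint open intervals. On such an interval of length $h$, the function $\|w\|-5\xi$ vanishes at both ends, so its integral is at most $L\|p\|h^2/2$. The squared lengths sum to at most $b^2\le b$. Thus
$$\int_0^1\|w(s)\|\,ds\le5\xi+\tfrac12L\|p\|b.$$
Inequality (3.4) now follows from the endpoint error bounds and the identity
$$\phi(x+p)-\phi(x)=\tfrac12\big(\nabla\phi(x)+\nabla\phi(x+p)\big)^{\rm T}p+\int_0^1w(s)^{\rm T}p\,ds.$$

If $\|p\|\le R$, then (3.3) gives $\|w(s)\|\le\xi$, so $\|\nabla\phi(x+sp)\|\le G+2\xi$. By (3.1), the error at $x+sp$ is at most $\xi$, and (2.2) holds. ∎

The last term of (3.4) is invisible to the algorithm. However, its sum over the whole execution is small, regardless of the number of steps.

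**Lemma 3.2.** Number the segment tests by $i\ge1$. Let $r_i$ be the radius at test $i$ and $b_i$ its failure probability given the past. Then $Z=\frac L2\sum_ir_i^2b_i$ satisfies, for every $\zeta\in(0,1)$,
$$\mathbb P\big[Z>Lr_0^2(2+\ln(1/\zeta))\big]\le\zeta.$$

**Proof.** Let $\theta_i=r_i^2/r_0^2\le1$, and let $I_i$ be the indicator that test $i$ fails. Since $1-e^{-\theta}\ge\theta/2$ on $[0,1]$,
$$\mathbb E\big[e^{-\theta_iI_i}\mid\text{past}\big]=1-b_i(1-e^{-\theta_i})\le e^{-\theta_ib_i/2}.$$
Hence $\exp\big(\sum_{i\le t}\theta_i(b_i/2-I_i)\big)$ is a supermartingale starting at 1. Each failure halves the radius, so $\sum_i\theta_iI_i\le4/3$. By monotone convergence, $\mathbb E\exp(Z/(Lr_0^2))\le e^{4/3}$. Markov's inequality gives the claim. ∎

We now turn to restarts.

**Lemma 3.3.** At all times, $r\ge\min\{r_0,R/2\}$ and $\ell\le\bar L$, and at most $O(m)$ restarts abort. A restart with $T\ge1$ completed steps satisfies
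$$T\epsilon\le2\lambda V,\qquad \max_{0\le j\le T}\|g(y_j)\|\le3\lambda V, \tag{3.5}$$
and
$$\min_{0\le i\le T}\ \sum_{t=1}^iM(y_{t-1},v_t)\le-\frac{T\epsilon V}{16}. \tag{3.6}$$

**Proof.** By Lemma 3.1, the radius is halved only when $r>R$.

Consider Step 4 at index $j$ with $\lambda\ge2L$, and let $W=\lambda\max_{i\le j}\|v_i\|$. Steps 1 and 2 give $\|g(y_{j-1})\|\le2W$ and $\epsilon\le2W$. By (3.2), the error at $y_{j-1}$ is at most $W/100$. Since $L\|v_j\|\le W/2$, we get $\|\nabla\phi(y_j)\|\le3W$. By (3.1), the error at $y_j$ is also at most $W/100$. Hence $\|g(y_j)-g(y_{j-1})\|<W$, and Step 4 does not abort.

So $\ell$ is doubled only when $\ell\le\lambda<2L$. Every abort halves $r$ or doubles $\ell$, and $R\ge\epsilon/(400\bar L)$. This proves the first sentence.

The first inequality in (3.5) is Step 2 at index $T$. For $j<T$ we have $\|g(y_j)\|=\lambda\|v_j-v_{j+1}\|\le2\lambda V$. Step 4 then gives $\|g(y_T)\|\le3\lambda V$.

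For (3.6), set $E_i=\frac12\sum_{t=1}^i(g(y_{t-1})+g(y_t))^{\rm T}v_t$. Since $g(y_{t-1})+g(y_t)=\lambda(v_{t-1}-v_{t+1})$, the sum telescopes to $E_i=-\frac\lambda2v_i^{\rm T}v_{i+1}$. Choose $j\le T$ with $\|v_j\|=V$. By Steps 1 and 4,
$$E_{j-1}+E_j=-\lambda V^2+\tfrac12v_j^{\rm T}\big(g(y_j)-g(y_{j-1})\big)\le-\tfrac12\lambda V^2.$$
Thus $\min_iE_i\le-\lambda V^2/4$. Moreover, (3.5) and $\sigma T\le1/400$ give
$$6\sum_{t=1}^T\xi(y_{t-1},v_t)\|v_t\|\le6TV\Big(\frac{\epsilon}{400}+6\sigma\lambda V\Big)\le\frac{48}{400}\lambda V^2.$$
The left-hand side of (3.6) is therefore at most $-\lambda V^2/8\le-T\epsilon V/16$. ∎

**Lemma 3.4.** If a restart exits and Algorithm 1 does not stop, then $T\ge1$ and
$$V\ge V_0:=\frac1{3200}\min\Big\{r_0,\ \frac{\epsilon}{\bar L(\chi+\sigma)}\Big\}.$$

**Proof.** No exit occurs at $j=1$, because $\lambda\|v_1\|=\|g(y_0)\|>3\epsilon/4$, $\|v_1\|\le r$ and $400\sigma\le1$. Lemma 3.3 and $\chi\le1$ give $r/4\ge V_0$. If $\lambda>\ell$, then $V\ge\|v_1\|=r\ge V_0$. We may thus assume $\lambda=\ell\le\bar L$. There are three ways to exit.

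If $\|v_{T+1}\|>r$, then (3.5) gives $\|v_{T+1}\|\le4V$, so $V>r/4$.

If $400\sigma(T+1)>1$, then $T>1/(800\sigma)$, and (3.5) gives $V\ge\epsilon/(1600\sigma\bar L)$.

Otherwise, $\lambda\|v_{T+1}\|<(T+1)\epsilon/2$. This says that the mean of $g(y_0),\dots,g(y_T)$ has norm below $\epsilon/2$. Let $\bar y$ be the mean of $y_0,\dots,y_T$, and suppose that $\sigma\lambda V\le\epsilon/100$ and $TV\le R$. Then (3.2), (3.3) and (3.5) give
$$\|\nabla\phi(\bar y)\|\le\frac\epsilon2+\Big(\frac{\epsilon}{400}+6\sigma\lambda V\Big)+\frac{\epsilon}{400}<0.6\,\epsilon.$$
By (3.1), $\|g(\bar y)\|<3\epsilon/4$, so the algorithm would have stopped. Hence either $V>\epsilon/(100\sigma\bar L)$, or $TV>R$. In the latter case, (3.5) yields
$$V^2\ge\frac{T\epsilon V}{2\bar L}>\frac{R\epsilon}{2\bar L}=\frac{\epsilon^2}{800\bar L^2\chi^2}.$$
In every case, $V\ge V_0$. ∎

### 3.2 Main results

The function noise level appears neither in the restrictions nor in the bound of our main theorem.

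**Theorem 3.1.** Let Assumptions 3.1–3.4 hold with any $\epsilon_f\in[0,\infty]$, and let $\epsilon\ge400\epsilon_g$ and $\sigma\le1/400$. For any choice of directions, Algorithm 1 stops almost surely and returns a point satisfying (2.1). For $\zeta\in(0,1)$, let
$$\Delta_\zeta=\Delta+Lr_0^2\big(2+\ln(1/\zeta)\big).$$
With probability at least $1-\zeta$, the number of function and gradient estimates is
$$O\left(q\left[(\chi+\sigma)\frac{\bar L\Delta_\zeta}{\epsilon^2}+\frac{\Delta_\zeta}{r_0\epsilon}+\frac{\sqrt{m\bar L\Delta_\zeta}}{\epsilon}+m\right]\right). \tag{3.7}$$

**Proof.** By Lemma 3.2, $\Delta+Z\le\Delta_\zeta$ with probability at least $1-\zeta$. We work on this event. Interrupt the execution at any time before it stops. If a restart is in progress, treat it as aborted after its completed steps.

Set $V_*=\min\{V_0,\sqrt{\Delta_\zeta/(m\bar L)}\}$. Call a restart *fast* if $V\ge V_*$ and *slow* otherwise. Let $S$ be the number of accepted line search steps plus the number of completed steps in fast restarts.

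A line search step is accepted only if $\kappa$ is finite. By Lemma 3.4, we then have $\kappa\ge\epsilon V_*/16$. Under (2.3), the step decreases $\phi$ by at least $\kappa$. Under (2.4), it does so up to the last term of (3.4).

Up to the same terms, a fast restart decreases $\phi$ by at least $T\epsilon V_*/16$, by (3.6), and a slow restart does not increase $\phi$. These terms sum to at most $Z$. Therefore
$$S\,\frac{\epsilon V_*}{16}\le\Delta+Z\le\Delta_\zeta.$$

By Lemma 3.4, every slow restart is aborted, so there are $O(m)$ of them. A slow restart with $T\ge1$ has $\lambda=\ell\le\bar L$, since otherwise $V\ge r\ge V_0$. By (3.5), it has $T\le2\bar LV_*/\epsilon$.

A line search uses $O(q)$ estimates, a restart uses $O(T+1)$, and every fast restart has $T\ge1$. The total number of estimates is thus
$$O\Big(q\Big[\frac{\Delta_\zeta}{\epsilon V_*}+m+\frac{m\bar LV_*}{\epsilon}\Big]\Big).$$
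Substituting $V_*$ gives (3.7). This bound does not depend on the time of interruption, so the algorithm stops. Letting $\zeta\to0$ shows that it stops almost surely, and its output satisfies (2.1) by (3.2). ∎

**Corollary 3.1.** In the setting of Theorem 3.1, let $q=O(1)$.

(i) For $r_0=\epsilon/\ell_0$, the bound (3.7) is
$$O\Big(\frac{\bar L\Delta}{\epsilon^2}+\frac{\bar L^2}{\ell_0^2}\ln\frac e\zeta\Big).$$

(ii) Let $r_0=\sqrt\epsilon$, and let $\epsilon$ be small enough in terms of $L,\ell_0,\Delta,\zeta$ and, when applicable, $H,\nu$. Then the bound is $O(\bar L\Delta\epsilon^{-2})$. Under Assumption 3.5, it is
$$O\Big(\bar L^{1/2}H^{\frac1{2+2\nu}}\Delta\,\epsilon^{-\frac{4+3\nu}{2+2\nu}}+\sigma\bar L\Delta\,\epsilon^{-2}\Big).$$

**Proof.** For (i), use $\chi\le1$, $m=O(\bar L^2/\ell_0^2)$ and $\sqrt{ab}\le a+b$. For (ii), we have $\Delta_\zeta\to\Delta$ as $\epsilon\to0$. The last three terms of (3.7) grow at most like $\epsilon^{-3/2}$, whereas $\chi\epsilon^{-2}$ grows at least like $\epsilon^{-7/4}$. ∎

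For $\ell_0\le4L$, the order $L\Delta\epsilon^{-2}$ is optimal among randomized methods, even with exact oracles and known constants [4]. For $\nu=1$ and $\sigma=0$, we obtain $L^{1/2}H^{1/4}\Delta\epsilon^{-7/4}$. This matches the randomized lower bound of [19, Theorem 3.1], which holds when $H\epsilon/L^2$ is small and $\Delta H^{1/2}\epsilon^{-3/2}$ is large. In particular, accuracy $400\epsilon_g$ is reached with $O(\epsilon_g^{-7/4})$ estimates for fixed problem constants, whatever the function noise.

The deterministic variant covers the full range of gradient noise. Like the method of [1], it needs (3.1) only at its iterates.

**Theorem 3.2.** Let Assumptions 3.1–3.4 hold with $\epsilon_f<\infty$, $\epsilon>\epsilon_g$ and $\sigma<1$. Let $\hat L=\max\{\ell_0,2L\}$. For any choice of directions, Algorithm 3 reaches an iterate satisfying (2.1) after at most
$$\frac{4\hat L(\Delta+6\epsilon_f)}{\epsilon^2-\max\{\epsilon_g,\sigma\epsilon\}^2}+\log_2\frac{\hat L}{\ell_0}$$
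iterations. Each uses one gradient estimate and at most $q+1$ new function estimates.

**Proof.** Suppose that $\|\nabla\phi(x_k)\|>\epsilon$, and let $\tau=\max\{\epsilon_g/\epsilon,\sigma\}<1$. Then $\|g_k-\nabla\phi(x_k)\|\le\tau\|\nabla\phi(x_k)\|$. So $g_k\ne0$, and its angle with $\nabla\phi(x_k)$ is acute with sine at most $\tau$. Hence $\nabla\phi(x_k)^{\rm T}g_k/\|g_k\|\ge\epsilon\sqrt{1-\tau^2}=\gamma$. For $\ell\ge L$, this gives
$$\phi\Big(x_k-\frac\gamma\ell\frac{g_k}{\|g_k\|}\Big)\le\phi(x_k)-\frac{\gamma^2}{2\ell}. \tag{3.8}$$

Call *stage* a maximal sequence of iterations that start with the same $\ell$. In a stage with $\ell\ge L$, we claim that $\phi(x_k)+\epsilon_f\le F$ at the start of each iteration. This holds initially by the definition of $F$. Step 2 preserves it by Assumption 3.3, and Step 3 preserves it by (3.8). Thus Step 4 is never triggered in such a stage. It follows that $\ell\le\hat L$, and that the values of $\ell$ over all stages sum to at most $2\hat L$.

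Every stage starts with $F\le f(x_0)+4\epsilon_f$. After $i$ iterations of a stage that do not trigger Step 4,
$$\inf\phi-\epsilon_f\le F\le\phi(x_0)+5\epsilon_f-\frac{i\gamma^2}{2\ell}.$$
Hence $i\le2\ell(\Delta+6\epsilon_f)/\gamma^2$. Summing over the stages and adding the iterations that double $\ell$ proves the result. ∎

**Corollary 3.2.** For each integer $J\ge1$, there is a deterministic method that knows neither $L$ nor $\Delta$ and has the following property. In the setting of Theorem 3.2, if $\epsilon_f\le2^J\Delta$, it queries a point satisfying (2.1) within
$$O\big(J\,[\hat L\Delta/\gamma^2+\log_2(2\hat L/\ell_0)]\big)$$
estimates.

**Proof.** Interleave Algorithm 3, using $q=1$, with $J$ other runs. Run $j$ sets $D_j=2^{1-j}\epsilon_f$. For $\ell=\ell_0,2\ell_0,\dots$, it takes $\lceil2\ell D_j/\gamma^2\rceil+1$ steps of the form (3.8), starting from $x_0$ each time.

If $\epsilon_f\le\Delta$, Theorem 3.2 applies. Otherwise, some $D_j$ lies in $[\Delta,2\Delta]$. By (3.8), that run meets (2.1) no later than the first value $\ell\ge L$. Its cost up to then is $O(\hat L\Delta/\gamma^2+\log_2(2\hat L/\ell_0))$. ∎

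**Remark 3.1.** The hypotheses of [1, Theorem 3.1] imply ours with $\sigma\le1/8$, together with (1.1). If $x_0$ violates (2.1), then $\Delta\ge\epsilon^2/(2L)$, so they also force $\epsilon_f\le\Delta/16$. Theorem 3.2 thus covers all the problems treated there. It has no term $\epsilon_g^{-(1+p)}$, and it allows $\epsilon_f$ to be of order $\Delta$ instead of $\epsilon^2/L$.

A change of algorithm is needed for this. Take $\phi(x)=x^2$ with exact estimates and gradient directions, and start from $|\phi'(x_0)|=\sqrt{\epsilon_f}>0$. The relaxed Armijo condition of [1] accepts the unit step forever, and the iterates alternate between $\pm x_0$.

## 4 Lower bounds

In this section, the output of a method counts as one of its queries. We first show that the factor $J$ in Corollary 3.2 cannot be avoided, even in dimension one with exact gradients.

**Theorem 4.1.** Let $\epsilon,L_0>0$, let $N\ge J\ge1$ be integers, and set $\epsilon_f=76N\epsilon^2/(JL_0)$. Consider any deterministic method, which may know all these numbers. There exist $j\in\{0,\dots,J-1\}$ and an instance on $\mathbb R$ satisfying Assumptions 3.1–3.4 with
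$$L=2^jL_0,\qquad\Delta=2^{-j}\epsilon_f,\qquad\epsilon_g=\sigma=0,$$
on which none of the first $N=\frac{J}{76}\,L\Delta\epsilon^{-2}$ queries satisfies (2.1).

**Proof.** Answer the first $N$ queries with $f=0$ and $g=-2\epsilon$. Sort the distinct queried points together with $x_0$, and let $h_1,h_2,\dots$ be the gaps between consecutive points. There are at most $N$ gaps. Define
$$a_j=\frac{4\pi\epsilon}{2^jL_0},\qquad S_j=\sum_{i:\,h_i<a_j}\frac{h_i}{a_j}.$$
Each gap contributes less than 2 to $\sum_jS_j$, by a geometric sum. Hence some $j<J$ has $S_j\le2N/J$. Fix this $j$ and write $a=a_j=4\pi\epsilon/L$.

Set $\phi(x_0)=0$ and define $\phi'$ as follows.

- On a gap of length $h<a$, let $\phi'=-2\epsilon$.
- On a gap $[z,z+h]$ with $h\ge a$, let $\phi'(x)=-2\epsilon\cos(2\pi(x-z)/a')$, where $a'=h/\lfloor h/a\rfloor\in[a,2a)$.
- On each of the two unbounded intervals, use the same formula with $a'=a$ and $z$ the finite endpoint.

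Then $\phi'$ is continuous and $L$-Lipschitz, and it equals $-2\epsilon$ at every query.

The net change of $\phi$ across a long gap is zero. On long gaps and unbounded intervals, $\phi$ stays within $\epsilon a'/\pi\le\epsilon a$ of its endpoint value. The short gaps contribute a total change of $2\epsilon aS_j$. Therefore
$$\sup\phi-\inf\phi\le2\epsilon a(1+S_j)\le\frac{24\pi N\epsilon^2}{JL}\le\Delta.$$
Since $\phi(x_0)=0$, we get $|\phi|\le\Delta\le\epsilon_f$, so $f\equiv0$ is a valid estimate. All answers are consistent with this instance, and $|\phi'|=2\epsilon$ at each query. ∎

On these instances, Corollary 3.1(i) with $\ell_0=L_0$ and $\zeta=1/2$ gives $O(L\Delta\epsilon^{-2}+4^J)$ estimates. For large $N$, Algorithm 1 thus improves on the worst case of every deterministic method by a factor of order $J$. As $J$ is arbitrary, no deterministic method that ignores function values can attain $O(L\Delta\epsilon^{-2})$ uniformly in an unknown $L$.

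We finally show that Theorem 3.2 has the right dependence on the gradient noise. We use the following case of [4, Theorem 1]. There is an absolute constant $c>0$ such that, for every deterministic method with exact values and gradients and all $L,\Delta,\gamma>0$, some function satisfying Assumptions 3.1 and 3.2 has gradient norm above $\gamma$ at the first $\lfloor cL\Delta/\gamma^2\rfloor$ queries.

**Theorem 4.2.** Let $L\Delta\ge2\epsilon^2$ and $\sigma<1$. Consider a deterministic method that knows all constants and receives exact function values. If $\epsilon>\epsilon_g$, there is an instance satisfying Assumptions 3.1–3.4 on which its first $\lfloor cL\Delta/(2\gamma^2)\rfloor$ queries violate (2.1), with $\gamma$ given by (2.5). If $\epsilon\le\epsilon_g$, it has no complexity bound independent of the dimension.

**Proof.** In the first case, let $\delta=\max\{\epsilon_g,\sigma\epsilon\}$. In the second, let $\delta=\epsilon$ and take any $\gamma>0$. Set $N=\lfloor cL\Delta/(2\gamma^2)\rfloor$, and assume that the starting point is the origin.

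Given $\psi$ on $\mathbb R^n$, run the method on $\mathbb R^n\times\mathbb R^{N+1}$ and answer a query $(x,z)$ with $\psi(x)$ and $(\nabla\psi(x),0)$. This defines a deterministic method for $\psi$. By the cited result, we can choose $\psi$ with $L$-Lipschitz gradient and initial gap at most $\Delta/2$ such that $\|\nabla\psi\|>\gamma$ at the first $N$ queries.

Let $u$ be a unit vector orthogonal to the $z$-components of these queries. Set
$$\phi(x,z)=\psi(x)+\frac{\delta^2}{L}\sin\frac{L\,u^{\rm T}z}{\delta},$$
omitting the last term if $\delta=0$. Then $\nabla\phi$ is $L$-Lipschitz, and the initial gap is at most $\Delta/2+\delta^2/L\le\Delta$.

At each of the $N$ queries, the returned value is exact and $\nabla\phi=(\nabla\psi,\delta u)$. Its norm exceeds $\sqrt{\gamma^2+\delta^2}\ge\epsilon$, and the gradient error $\delta$ satisfies (3.1). We take $g=\nabla\phi$ at all other points. In the second case, $N\to\infty$ as $\gamma\to0$. ∎

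## 5 Conclusion

Noise in function values need not limit the accuracy of a line search method. With one random gradient sample per step, optimal complexity is retained without function values and without knowledge of the smoothness constants. Deterministic methods retain the bound $O(L\Delta\epsilon^{-2})$ as long as $\epsilon_f=O(\Delta)$, and lose a logarithmic factor beyond that level.

Our methods take the target accuracy and bounds on the noise as inputs, and Algorithm 1 also needs accurate gradients at its trial points. The constant 400 has not been optimized, and we do not claim that the term involving $\sigma$ in Corollary 3.1(ii) is optimal. We have not tested the methods numerically. Whether randomization still removes the logarithmic factor as $\epsilon$ approaches $\epsilon_g$ is left open.

## References

[1] A. S. Berahas, M. J. O'Neill, and C. W. Royer. A line search framework with restarting for noisy optimization problems. arXiv:2506.03358, 2025.

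[2] A. S. Berahas, L. Cao, and K. Scheinberg. Global convergence rate analysis of a generic line search algorithm with noise. *SIAM J. Optim.*, 31:1489–1518, 2021.

[3] A. S. Berahas, L. Cao, and K. Scheinberg. Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086, 2026.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184:71–120, 2020.

[5] Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. In *COLT*, 2024.

[6] R. M. Chamberlain, M. J. D. Powell, C. Lemaréchal, and H. C. Pedersen. The watchdog technique for forcing convergence in algorithms for constrained optimization. *Math. Program. Stud.*, 16:1–17, 1982.

[7] S. Chewi, S. Bubeck, and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. In *ALT*, 2023.

[8] A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In *ICML*, 2023.

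[9] S. Gratton, S. Jerad, and Ph. L. Toint. Complexity of a class of first-order objective-function-free optimization algorithms. *Optim. Methods Softw.*, 2024.

[10] W. W. Hager and H. Zhang. A new conjugate gradient method with guaranteed descent and an efficient line search. *SIAM J. Optim.*, 16:170–192, 2005.

[11] B. Jin, K. Scheinberg, and M. Xie. High probability complexity bounds for adaptive step search based on stochastic oracles. *SIAM J. Optim.*, 34:2411–2439, 2024.

[12] H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *J. Mach. Learn. Res.*, 24, 2023.

[13] N. Marumo and A. Takeda. Parameter-free accelerated gradient descent for nonconvex minimization. arXiv:2212.06410, 2022.

[14] N. Marumo and A. Takeda. Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians. arXiv:2303.01073, 2023.

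[15] J. Nocedal and S. J. Wright. *Numerical Optimization*. Springer, second edition, 2006.

[16] S. Sun and J. Nocedal. A trust region method for noisy unconstrained optimization. *Math. Program.*, 202:445–472, 2023.

[17] R. Ward, X. Wu, and L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *J. Mach. Learn. Res.*, 21, 2020.

[18] S. Xiong, S. Jerad, and C. Cartis. A parameter-free first-order algorithm for non-convex optimization with $\tilde O(\epsilon^{-5/3})$ global rate. arXiv:2605.02127, 2026.

[19] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.

[20] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. In *ICML*, 2020.

[21] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
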